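# Faking Interpolation with Step Sizes Alone: A Local Threshold at $n\approx\sqrt{2d}$ for Generic Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth, strongly convex problems that interpolate their data, SGD converges linearly. Methods such as ALI-G+ try to reproduce this without interpolation, by tailoring the step size to each sample and leaving the direction unchanged. We determine when any such method can succeed locally. We consider $n\ge3$ smooth losses in $d$ parameters near a non-degenerate minimiser. We ask for a geometrically decaying bound on every iterate, with a constant that vanishes as a power of the initial distance. For single-sample SGD without momentum, and almost all values of the sample gradients and Hessians at the minimiser, such a bound is attainable if $d<\binom{n+1}{2}$ and unattainable if $d\ge\binom{n+2}{2}-2$. This locates the threshold $n\approx\sqrt{2d}$ to within one sample. The successful rule is given a few problem constants and otherwise reads only loss values. The impossibility holds for all real step sizes and all sample orders. When $d\ge n^2-1$ it extends to mini-batches and fixed Nesterov momentum.

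## 1 Introduction

Under interpolation every sample gradient vanishes at the minimiser. On smooth, strongly convex problems, SGD then converges linearly with a constant or Polyak step size (Ma et al., 2018; Berrada et al., 2020; Loizou et al., 2021). Without interpolation, the standard way to recover linear convergence is to correct the direction of each step.

The paper *Faking Interpolation Until You Make It* (Anonymous) takes another route. Its method, ALI-G+, keeps the stochastic gradient direction and computes the step size from one approximate optimal value (AOV) per sample. Its authors observe that these tailored steps outperform a schedule with the same average step size, and they leave open the conditions for provable convergence. Behind their heuristic lies a more basic question: can any choice of step sizes give a non-interpolating problem the linear convergence of an interpolating one?

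In this work we answer the question near a non-degenerate minimiser $w_\star$ of a generic smooth problem, for single-sample SGD without momentum. Let $r$ be a small bound on the initial distance, and let $C$ and $\rho<1$ be independent of $r$. For $n\ge 3$ there are three phases.

| Number of parameters | Best bound of the form $\mathbb E\Vert w_t-w_\star\Vert^2\le Cr^{2\alpha}\rho^t$ |
|---|---|
| $d<n$ | $Cr^2\rho^t$, as under interpolation |
| $n\le d<\binom{n+1}{2}$ | $Cr\rho^t$ |
| $d\ge\binom{n+2}{2}-2$ | none, for any $\alpha>0$ |

For each $d$, the table omits at most one value of $n$. An explicit criterion decides that case.

The middle phase is the surprising one. There the sample gradients at $w_\star$ do not span the parameter space, and for $d=10^7$ the phase begins at about 4,500 samples. The missing directions come from the *order* of the steps: each of the $\binom n2$ pairs of samples supplies one. When these run out, the discretisation error of SGD has a fixed sign along some direction, and no choice of step sizes can reverse it.

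## 2 Related Works

The relevant literature falls into four groups.

**Polyak Step Sizes.** Garrigos et al. (2023) learn the optimal losses online, and Orvieto et al. (2022) use decreasing Polyak steps. Gower et al. (2025) assume that the optimal losses are known and obtain $O(1/t)$ on strongly convex problems. Without interpolation, these guarantees are sublinear.

**Variance Reduction.** SAG (Le Roux et al., 2012) and SVRG (Johnson & Zhang, 2013) converge linearly without interpolation. Both add stored gradient information to the direction, which we do not allow.

**Sample Orders.** Cyclic SGD with decreasing steps reaches distance $O(1/t)$ on smooth, strongly convex sums (Gürbüzbalaban et al., 2019). The closest earlier work is that of Rajput et al. (2022). They show that good permutations give exponential accuracy in one dimension, and construct higher-dimensional problems on which all permutations are polynomially slow. Cha et al. (2023) sharpen this lower bound. Those lower bounds concern constant step sizes and specially built instances. Ours covers arbitrary step sizes and almost every instance in its range of dimensions.

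**Geometric Control.** Steering with Lie brackets is classical (Murray & Sastry, 1993), as is exponential stabilisation with excursions of square-root size (M'Closkey & Murray, 1997). Dürr et al. (2013) connect brackets to optimisation from function values, and our search follows direct search over a positive spanning set (Kolda et al., 2003). Our lower bound is modelled on obstructions to local controllability caused by terms of fixed sign (Sussmann, 1987; Beauchard & Marbach, 2018). Here that term is the discretisation error, which also appears in the backward error analysis of SGD (Smith et al., 2021). To our knowledge, the resulting criterion and threshold are new.

## 3 Preliminaries

**Loss Function.** Let $f=\frac1n\sum_{i=1}^n\ell_i$, where each $\ell_i$ is differentiable on $\mathbb R^d$ and includes any weight decay. Throughout, we assume that $\nabla f(w_\star)=0$ and that, on some ball around $w_\star$:

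- each $\ell_i$ has a Lipschitz Hessian of norm at most $1$;
- $\nabla^2f\succeq\mu I$ for some $\mu>0$.

The bound $1$ is a normalisation of the losses. The individual losses need not be convex. We write
$$g_i=\nabla\ell_i(w_\star),\qquad H_i=\nabla^2\ell_i(w_\star),\qquad G=\max_i\|g_i\|,$$
so that $\sum_i g_i=0$.

A statement holds for *almost every problem* if it holds whenever $(g_i,H_i)_{i\le n}$ avoids a Lebesgue null set in the space of zero-sum vectors and symmetric matrices. Adding an independent random quadratic with a density to each loss ensures this almost surely (Appendix C.3).

**The ALI-G+ Step Size.** We study the iteration
$$w_{t+1}=w_t-\gamma_t\nabla\ell_{z_t}(w_t),\tag{1}$$
where the indices $z_t$ are independent and uniform. A *rule* chooses $\gamma_t\ge0$ after seeing $z_t$. ALI-G+ without momentum is one such rule. Given AOVs $\tilde\ell_i$ and a maximal step size $\eta$, it uses
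$$\gamma_t=\max\Big\{\min\Big\{\eta,\ \frac{\ell_{z_t}(w_t)-\tilde\ell_{z_t}}{\|\nabla\ell_{z_t}(w_t)\|^2}\Big\},0\Big\}.\tag{2}$$
Every step size in $[0,\eta]$ arises from some AOV. The limits of arbitrary rules with steps in this range are therefore those of arbitrary AOV updates.

**Learning Task.** We say that *exponent $\alpha>0$ is attainable* if there are $C,\bar r>0$ and $\rho<1$ with the following property. For each $r\le\bar r$, some rule guarantees
$$\mathbb E\|w_t-w_\star\|^2\le Cr^{2\alpha}\rho^t\qquad\text{for all }t\ge0\text{ and all }\|w_0-w_\star\|\le r.\tag{3}$$
The usual linear convergence theorems, under interpolation or with variance reduction, have this form with $\alpha=1$.

## 4 Step Sizes in Non-Interpolating Settings

**Motivation.** A step on sample $i$ moves in direction $-g_i$. In a pass that gives all samples the same total step size, these first-order terms cancel and two second-order effects remain. Exchanging samples $i$ and $j$ contributes the bracket $H_jg_i-H_ig_j$, which is available with either sign. Taking one long step on sample $i$ instead of many short ones contributes $-H_ig_i$, which is available with one sign only. We therefore define
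$$\mathcal D=\{-g_i\}_i\cup\{H_jg_i-H_ig_j\}_{i\ne j}\cup\{-H_ig_i\}_i,\qquad \sigma=\min_{\|u\|=1}\max_{v\in\mathcal D}\langle u,v\rangle .$$
The margin $\sigma$ is positive exactly when the non-negative combinations of $\mathcal D$ fill $\mathbb R^d$. The first two families generically span up to $n-1+\binom n2=\binom{n+1}2-1$ dimensions. This count gives our main result.

**Theorem 1** (Threshold)**.** *Let $n\ge3$. For almost every problem, the following hold for iteration (1).*

1. *If $d<n$, exponent $1$ is attainable.*
2. *If $n\le d<\binom{n+1}2$, exponent $1/2$ is attainable and no larger exponent is.*
3. *If $d\ge\binom{n+2}2-2$, no exponent is attainable. This remains true for rules that know the problem, choose the samples and use step sizes of either sign.*
4. *For the remaining $d$, the conclusion of part 2 holds if $\sigma>0$, and that of part 3 holds otherwise. Both cases have positive measure.*

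The theorem follows from results about individual problems, which we now describe. To *visit* sample $i$ with step size $\gamma$, a rule uses step size zero until $i$ is drawn and then uses $\gamma$. Visits with $\gamma=0$ read losses without moving.

**Updating the AOVs.** When the gradients span $\mathbb R^d$, the step size (2) suffices once it is paired with a new AOV update. A tiny pass over the data shows how each loss changes along $-\nabla f$. Extrapolating these changes predicts the losses after a full gradient step, and Polyak steps then interpolate the predictions.

> **Algorithm 1** Extrapolated AOVs
>
> **Input:** $r$, $\mu$, $\eta$ and an integer $J$. Repeat the following round.
> 1. At the current point $\bar w$, read every $\ell_i(\bar w)$.
> 2. Visit $1,\dots,n$ with step size $r^2$, ending at $w'$.
> 3. Read every $\ell_i(w')$ and set $\tilde\ell_i\leftarrow\ell_i(\bar w)+\big(\ell_i(w')-\ell_i(\bar w)\big)/(nr^2)$.
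> 4. Visit $1,\dots,n$ in turn $J$ times, with step size (2).
> 5. Set $r\leftarrow(1-\mu/2)r$.

**Theorem 2** (Spanning Gradients)**.** *Suppose that the $g_i$ are non-zero and span $\mathbb R^d$. For every $\eta>0$ and every sufficiently large fixed $J$, Algorithm 1 attains exponent $1$.*

For example, this covers unregularised logistic regression with non-zero features that span $\mathbb R^d$, whenever a minimiser exists.

**Updating the Order.** To go beyond $d<n$, we realise each element of $\mathcal D$ by a *move* of size $h>0$. Put $s=\sqrt h$ and fix an integer $N$. A *block* for a sample consists of $N$ visits to it with step size $s/N$. Below, $R$ lists the samples not named in the move in increasing order, and $\bar R$ is its reverse.

- *Single step $i$.* Visit $i$ with step size $h$. The nominal direction is $-g_i$.
- *Swap $(i,j)$.* Run blocks in the order $i,j,R,\bar R,i,j$. The nominal direction is $H_jg_i-H_ig_j$.
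- *Long step $i$.* Run blocks in the order $i,R,\bar R,i$, replacing each block for $i$ by one visit with step size $s$. The nominal direction is $-H_ig_i$.

The rule does not know these directions, so it tests them.

> **Algorithm 2** Search over Orders
>
> **Input:** $r,\mu,G,\sigma$. Set $N=\lceil2nG/\sigma\rceil$, $\tau=\sigma\mu/(18G^2)$, $\theta=\sqrt{1-\tau\sigma/4}$ and $r\leftarrow r/\sqrt\mu$. Repeat the following round.
> 1. For each of the $n^2+n$ moves, read $f$, perform the move with size $r^{3/2}$, and read $f$ again.
> 2. Perform, with size $\tau r$, the move whose signed change in $f$ was smallest.
> 3. Set $r\leftarrow\theta r$.

**Theorem 3** (Positive Margin)**.** *If $\sigma>0$, Algorithm 2 attains exponent $1/2$ with $\rho=1-c\,\mu(\sigma/G)^3/n^5$, where $c>0$ is an absolute constant. Its step sizes are non-negative and $O(\sqrt r)$.*

**Implementation Details.** Algorithm 1 stores one scalar per sample. Algorithm 2 stores a constant number of scalars and counters. Neither stores a gradient or a second copy of the parameters.

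If the bounds on $\nabla^2\ell_i$ and $\nabla^2 f$ hold on all of $\mathbb R^d$, both results become global after a warm-up. Visiting $1,\dots,n$ with a small step size $s$ maps a distance $D$ from $w_\star$ to at most $(1-ns\mu)D+O(s^2(1+D))$. Finitely many such passes therefore bring any given bounded set within $\bar r$ of $w_\star$.

## 5 Lower Bounds

The bounds in this section hold for each individual trajectory, with any sample order and any real step sizes.

### 5.1 Single Samples

**Setting.** We call a unit vector $p$ a *barrier* if, for all $i$ and $j$,
$$\langle p,g_i\rangle=0,\qquad\langle p,H_ig_j\rangle=\langle p,H_jg_i\rangle,\qquad\langle p,H_ig_i\rangle<0.\tag{4}$$

**Theorem 4** (Barrier)**.** *If $p$ is a barrier, there are $\omega,C>0$ with the following property. Every trajectory of (1) that satisfies $\|w_t-w_\star\|\le\omega/(t+1)$ for $0\le t\le T$ also satisfies*
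$$2\|w_T-w_\star\|\ge\langle p,w_0-w_\star\rangle-C\|w_0-w_\star\|^2.$$
*In particular, if the right-hand side is positive, then*
$$\sup_{t\ge0}\,(t+1)\|w_t-w_\star\|>\omega,\tag{5}$$
*and no exponent is attainable.*

**Results.** The right-hand side is positive on asymptotically half of a small ball around $w_\star$, and $\omega$ does not depend on the starting point. However close such a start is, the trajectory must cross the curve $\omega/(t+1)$. This curve has the same order in $t$ as the rate of cyclic SGD.

The square-root excursions of Algorithm 2 are also unavoidable.

**Proposition 5** (Cost of Missing Directions)**.** *If the $g_i$ are non-zero and do not span $\mathbb R^d$, no exponent above $1/2$ is attainable.*

### 5.2 Mini-Batches and Momentum

**Setting.** ALI-G+ is run with one step size per mini-batch and with Nesterov momentum. Let $\ell_B$ be the mean loss on a batch $B$. For fixed $\beta\in[0,1)$ and $v_0=0$, the iteration is
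$$v_{t+1}=\beta v_t-\gamma_t\nabla\ell_{B_t}(w_t),\qquad w_{t+1}=w_t-\gamma_t\nabla\ell_{B_t}(w_t)+\beta v_{t+1}.\tag{6}$$

**Theorem 6** (Batches and Momentum)**.** *Let $n\ge3$. For almost every problem, the following hold for iteration (6).*

1. *If $d<\binom{n+1}2$ and $\beta=0$, exponent $1/2$ is attainable with uniformly drawn batches of any fixed size $b<n$.*
2. *If $d\ge n^2-1$, then for each $\beta\in[0,1)$ no exponent is attainable, whatever real step sizes and batches of size below $n$ are used.*

**Results.** Without momentum, the threshold for every batch size $b<n$ thus lies between about $\sqrt d$ and $\sqrt{2d}$ samples. When $d\ge n^2-1$, no AOV update gives ALI-G+ a guarantee of the form (3) on a generic problem, even with momentum.

## 6 Discussion

For generic smooth problems, step sizes alone can reproduce local linear convergence exactly when there are roughly $\sqrt{2d}$ samples or more. The result has three limits, each suggesting further work.

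First, our rules prove attainability and are far slower than SVRG. We do not prove convergence of the original ALI-G+ heuristic. An efficient AOV update that exploits brackets would be of practical interest.

Second, the barrier concerns guarantees such as (3), whose constant vanishes as the start approaches $w_\star$. It does not exclude a rule that first makes an excursion of fixed size and then converges quickly.

Third, structured models need not be generic. Examples are losses with rank-one Hessians and networks with symmetries. Theorems 2–4 apply whenever their hypotheses hold, but the dimension count must be redone for each architecture.

## References

Anonymous. Faking interpolation until you make it. Paper under double-blind review.

K. Beauchard and F. Marbach. Quadratic obstructions to small-time local controllability for scalar-input systems. *J. Differential Equations*, 2018.

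L. Berrada, A. Zisserman, and M. P. Kumar. Training neural networks for and by interpolation. *ICML*, 2020.

J. Cha, J. Lee, and C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. *ICML*, 2023.

H.-B. Dürr, M. Stanković, C. Ebenbauer, and K. H. Johansson. Lie bracket approximation of extremum seeking systems. *Automatica*, 2013.

G. Garrigos, R. M. Gower, and F. Schaipp. Function value learning: Adaptive learning rates based on the Polyak stepsize and function splitting in ERM. Preprint, 2023.

R. M. Gower, G. Garrigos, N. Loizou, D. Oikonomou, K. Mishchenko, and F. Schaipp. Analysis of an idealized stochastic Polyak method and its application to black-box model distillation. arXiv:2504.01898, 2025.

M. Gürbüzbalaban, A. Ozdaglar, and P. Parrilo. Convergence rate of incremental gradient and incremental Newton methods. *SIAM J. Optimization*, 2019.

G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

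R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

T. Kolda, R. Lewis, and V. Torczon. Optimization by direct search. *SIAM Review*, 2003.

N. Le Roux, M. Schmidt, and F. Bach. A stochastic gradient method with an exponential convergence rate for finite training sets. *NeurIPS*, 2012.

N. Loizou, S. Vaswani, I. Laradji, and S. Lacoste-Julien. Stochastic Polyak step-size for SGD. *AISTATS*, 2021.

S. Ma, R. Bassily, and M. Belkin. The power of interpolation. *ICML*, 2018.

R. M'Closkey and R. Murray. Exponential stabilization of driftless nonlinear control systems using homogeneous feedback. *IEEE Trans. Automatic Control*, 1997.

T. Motzkin and I. Schoenberg. The relaxation method for linear inequalities. *Canadian J. Mathematics*, 1954.

R. Murray and S. Sastry. Nonholonomic motion planning: Steering using sinusoids. *IEEE Trans. Automatic Control*, 1993.

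A. Orvieto, S. Lacoste-Julien, and N. Loizou. Dynamics of SGD with stochastic Polyak stepsizes. *NeurIPS*, 2022.

S. Rajput, K. Lee, and D. Papailiopoulos. Permutation-based SGD: Is random optimal? *ICLR*, 2022.

S. Smith, B. Dherin, D. Barrett, and S. De. On the origin of implicit regularization in stochastic gradient descent. *ICLR*, 2021.

H. Sussmann. A general theorem on local controllability. *SIAM J. Control and Optimization*, 1987.

## A Behaviour of the Two Rules

In Appendices A and B, and in the proof of Theorem 6, we translate so that $w_\star=0$. Constants in $O(\cdot)$ may depend on the problem and on fixed parameters such as $N$ and $J$, but not on $r$, $h$ or $t$. Near the origin,
$$\|\nabla\ell_i(w)-g_i\|\le\|w\|,\qquad\nabla\ell_i(w)=g_i+H_iw+O(\|w\|^2).\tag{7}$$
The points visited by either algorithm are deterministic. Only their timing is random.

**Lemma 1** (From Rounds to Steps)**.** *Suppose that each round has at most $\Lambda$ visits, and that all iterates of round $k=0,1,\dots$ satisfy $\|w\|^2\le A\theta^k$, where $0<\theta<1$. Then*
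$$\mathbb E\|w_t\|^2\le\frac A\theta\Big(1-\frac{1-\theta}{n\Lambda}\Big)^t.$$

*Proof.* The number $X$ of visits completed in $t$ draws is binomial with parameters $t$ and $1/n$. At least $X/\Lambda-1$ rounds are complete. Finally,
$$\mathbb E\,\theta^{X/\Lambda}=\big(1-(1-\theta^{1/\Lambda})/n\big)^t\quad\text{and}\quad 1-\theta^{1/\Lambda}\ge(1-\theta)/\Lambda.\qquad\square$$

### A.1 Proof of Theorem 2

Suppose that a round starts at $\|\bar w\|\le r$, with $r$ small. Let $y=\bar w-\nabla f(\bar w)$. The Hessian bounds give $\|y\|\le(1-\mu)r$ and $\|y-\bar w\|\le r$.

**The AOVs.** Line 2 gives $w'-\bar w=-nr^2\nabla f(\bar w)+O(r^4)$. Expanding $\ell_i$ at $\bar w$,
$$\tilde\ell_i=\ell_i(\bar w)-\langle\nabla\ell_i(\bar w),\nabla f(\bar w)\rangle+O(r^2)=\ell_i(y)+O(r^2).$$

**The Polyak steps.** Write $w=y+e$ with $\|e\|=O(r)$. Then $\ell_i(w)-\tilde\ell_i=\langle g_i,e\rangle+O(r^2)$ and $\nabla\ell_i(w)=g_i+O(r)$. Since $g_i\ne0$, the step size is $O(r)$ and the cap $\eta$ is inactive. The step therefore maps $e$ to $\Pi_i e+O(r^2)$, where $\Pi_i$ is the projection onto $\{e:\langle g_i,e\rangle\le0\}$. This is the relaxation method (Motzkin & Schoenberg, 1954), whose contraction we now verify.

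Let
$$\nu=\min_{\|u\|=1}\max_i\frac{\langle g_i,u\rangle}{\|g_i\|}.$$
It is positive because the $g_i$ span $\mathbb R^d$ and sum to zero. In an exact sweep $\Pi_n\cdots\Pi_1$, let the projections move the point by distances $\delta_1,\dots,\delta_n$. The squared norm falls by $\sum_i\delta_i^2$. Some half-space is at distance at least $\nu\|e\|$ from the initial $e$, and the sweep enters it. Hence $\sum_i\delta_i\ge\nu\|e\|$, and the squared norm is multiplied by at most $1-\nu^2/n$.

Take $J\ge2n\nu^{-2}\ln(4/\mu)$. Projections are non-expansive, so the $O(r^2)$ errors only add up, and $\|e\|=O(r)$ throughout. Line 4 starts with $\|e\|\le r+O(r^3)$ and ends with $\|e\|\le\mu r/4+O(r^2)$.

For small $r$, the round thus ends at $\|w\|\le(1-\mu/2)r$, and all its iterates are $O(r)$. Induction and Lemma 1 complete the proof. □

### A.2 Proof of Theorem 3

**Lemma 2** (Moves)**.** *For each move with nominal direction $v$, there is a fixed vector $v'$ with $\|v'-v\|\le nG/N$ and the following property. If $s=\sqrt h$ is small and $\|w\|\le s$, the move of size $h$ takes $w$ to*
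$$w+hv'+O(s\|w\|+s^3),$$
*and all intermediate iterates are $O(s)$.*

*Proof.* For a single step this follows from (7), with $v'=v$.

Otherwise, let the $k$th visit be to sample $i_k$ with step size $sa_k$. The weights $a_k$ of each sample sum to $2$, so all iterates are $O(s)$. By (7), the iterate before visit $k$ is
$$w-s\sum_{l<k}a_lg_{i_l}+O(s^2).$$
Substituting this into the second part of (7) and summing over $k$, the final point is
$$w-s\sum_ka_kg_{i_k}+s^2\sum_{l<k}a_ka_lH_{i_k}g_{i_l}+O(s\|w\|+s^3).$$
The first sum is $2\sum_ig_i=0$. Define $v'$ to be the second sum, and write it as $\sum_{a,b}K_{ab}H_ag_b$. Here $K_{ab}$ is the total weight of pairs in which a visit to $b$ precedes a visit to $a$.

- If $a\ne b$ are not the swapped pair, their blocks occur in the order $abba$ or $baab$. Hence $K_{ab}=2$.
- The swapped pair occurs in the order $ijij$. Hence $K_{ji}=3$ and $K_{ij}=1$.
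- On the diagonal, $K_{aa}=2-\frac12\sum_{k:i_k=a}a_k^2$. This equals $1$ for the sample taking long steps and $2-1/N$ otherwise.

Since $\sum_{a,b}H_ag_b=0$, we may subtract $2$ from every $K_{ab}$. For a swap and a long step respectively, this gives
$$v'=H_jg_i-H_ig_j-\frac1N\sum_aH_ag_a,\qquad v'=-H_ig_i-\frac1N\sum_{a\ne i}H_ag_a.\qquad\square$$

We now prove the theorem. By the choice of $N$, we have $\|v'-v\|\le\sigma/2\le G$. So $\|v'\|\le3G$ for every move, and for every vector $u$ some move has $\langle u,v'\rangle\le-\sigma\|u\|/2$.

Let $E(w)=f(w)-f(0)$. We show that each round starts with $E(w)\le\mu r^2/2$, which implies $\|w\|\le r$. This holds initially because $r$ was divided by $\sqrt\mu$. Suppose that it holds at the start $w$ of some round, and put $u=\nabla f(w)$, so that $\|u\|\le r$.

**The tests.** Here $h=r^{3/2}$ and $s=r^{3/4}$. By Lemma 2, each test displaces the iterate by $hv'+O(r^{7/4})$. All tests therefore start and end within $O(r^{3/2})$ of $w$. The measured change in $f$ is $h\langle u,v'\rangle+O(r^{11/4})$. Hence the selected move satisfies
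$$\langle u,v'\rangle\le-\frac\sigma2\|u\|+O(r^{5/4}).$$

**The selected move.** By Lemma 2, the round ends at $w^+=w+\tau rv'+O(r^{3/2})$. Smoothness gives
$$E(w^+)\le E(w)-\frac{\tau\sigma}2r\|u\|+\frac92\tau^2G^2r^2+O(r^{9/4}).$$
Strong convexity and the induction hypothesis give $r\|u\|\ge r\sqrt{2\mu E(w)}\ge2E(w)$. Also $\tau\sigma<1$ and $9\tau^2G^2=\mu\tau\sigma/2$. Therefore
$$E(w^+)\le\frac{\mu r^2}2\Big(1-\frac{\tau\sigma}2\Big)+O(r^{9/4})\le\frac{\mu(\theta r)^2}2$$
for small $r$. This closes the induction.

By Lemma 2, the iterates of round $k$ satisfy $\|w\|^2=O(r\theta^k)$, where $r$ now denotes the input radius. A round has at most $(n^2+n+1)(2nN+2n)$ visits, which is at most an absolute constant times $n^4G/\sigma$. Moreover,
$$1-\theta\ge\frac{\tau\sigma}8=\frac{\mu\sigma^2}{144G^2}.$$
Lemma 1 gives the stated rate. □

## B Proofs of the Lower Bounds

Let $\mathcal G=\operatorname{span}\{g_i\}$, and let $P$ be the orthogonal projection onto $\mathcal G^\perp$. By (7), near the origin,
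$$\|P\nabla\ell_i(w)\|\le\|w\|.\tag{8}$$

### B.1 Proof of Theorem 4

We build a quadratic that each step increases at second order. We then use Hardy's inequality to absorb the remaining terms.

**The potential.** By (4), the matrix $M_{ij}=-\langle p,H_ig_j\rangle$ is symmetric. If $\sum_jc_jg_j=0$, then $Mc=0$. Hence $M$ defines a symmetric bilinear form on $\mathcal G$. Let $Q$ be the symmetric matrix that vanishes on $\mathcal G^\perp$ and satisfies $g_i^\top Qg_j=M_{ij}$. Then $g_i^\top Qg_i>0$, and the vector $q_i=Qg_i+H_ip$ lies in $\mathcal G^\perp$. Define
$$\phi(w)=\langle p,w\rangle+\tfrac12w^\top Qw.$$
By (7) and $\langle p,g_i\rangle=0$,
$$\langle\nabla\phi(w),\nabla\ell_i(w)\rangle=\langle q_i,w\rangle+O(\|w\|^2).$$
So there are $c,C_1>0$ and $\omega_0\in(0,1]$ such that, for $\|w\|\le\omega_0$ and all $i$, the bounds (7) and (8) hold together with
$$\big|\langle\nabla\phi(w),\nabla\ell_i(w)\rangle\big|\le C_1\big(\|Pw\|+\|w\|^2\big),\qquad\nabla\ell_i(w)^\top Q\,\nabla\ell_i(w)\ge4c.\tag{9}$$

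Let $\omega\le\omega_0$, and suppose that $\|w_t\|\le\omega/(t+1)$ for $t\le T$. Put
$$a_t=|\gamma_t|,\qquad A_t=\sum_{s\le t}a_s,\qquad S^2=\sum_{t<T}a_t^2.$$
Because $\phi$ is quadratic, (9) gives, with no restriction on the step sizes,
$$\phi(w_T)-\phi(w_0)\ge2cS^2-C_1\sum_{t<T}a_t\big(\|Pw_t\|+\|w_t\|^2\big).\tag{10}$$

**The error terms.** Hardy's inequality (Hardy et al., 1934) states that $\sum_{t<T}(A_t/(t+1))^2\le4S^2$. By Cauchy–Schwarz,
$$\sum_{t<T}\frac{a_tA_t}{t+1}\le2S^2.$$
Summing (8) backwards from time $T$ gives $\|Pw_t\|\le\|w_T\|+\sum_{s=t}^{T-1}a_s\|w_s\|$. Exchanging the order of summation,
$$\sum_{t<T}a_t\|Pw_t\|\le\sqrt T\,S\|w_T\|+\sum_{s<T}a_sA_s\|w_s\|\le\sqrt T\,S\|w_T\|+2\omega S^2.\tag{11}$$
Summing the steps forwards gives $\|w_t\|\le\|w_0\|+(G+1)A_t$. Using this for one factor of $\|w_t\|^2$, and $\omega/(t+1)$ for the other,
$$\sum_{t<T}a_t\|w_t\|^2\le2\omega\|w_0\|S+2(G+1)\omega S^2.\tag{12}$$

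**Conclusion.** Choose $\omega$ so that $C_1(2G+4)\omega\le c$. Then (10)–(12) give
$$\phi(w_T)-\phi(w_0)\ge cS^2-C_1S\big(\sqrt T\|w_T\|+2\|w_0\|\big)\ge-C_2\big(T\|w_T\|^2+\|w_0\|^2\big),\tag{13}$$
where $C_2=2C_1^2/c$ does not depend on $\omega$. With $C=C_2+\|Q\|/2$, it follows that
$$\langle p,w_0\rangle-C\|w_0\|^2\le\|w_T\|+C(T+1)\|w_T\|^2\le(1+C\omega)\|w_T\|.$$
Reducing $\omega$ so that $C\omega\le1$ proves the first claim. If (5) failed, letting $T\to\infty$ would give $\langle p,w_0\rangle\le C\|w_0\|^2$. This proves the second claim.

Finally, start at $w_0=rp$ with $r<1/C$. By (5), every trajectory has $\sum_t(t+1)^2\|w_t\|^2>\omega^2$. Under (3), the expectation of this sum would be $O(r^{2\alpha})$, which is a contradiction for small $r$. □

### B.2 Proof of Proposition 5

Let $m=\min_i\|g_i\|>0$. Choose $\omega>0$ so that (8) holds and $\|\nabla\ell_i(w)\|\ge m/2$ whenever $\|w\|\le\omega$. Start at a point $w_0\in\mathcal G^\perp$ of norm $r$.

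If $\sum_t\|w_t\|^2<\omega^2$, the trajectory stays in this ball and tends to zero. Moreover, $|\gamma_t|\le2(\|w_t\|+\|w_{t+1}\|)/m$. By (8),
$$r=\|Pw_0\|\le\sum_t|\gamma_t|\,\|w_t\|\le\frac4m\sum_t\|w_t\|^2.$$
Thus every trajectory has $\sum_t\|w_t\|^2\ge\min\{\omega^2,mr/4\}$. Summing (3) over $t$ and letting $r\to0$ forces $\alpha\le1/2$. □

## C Generic Problems

### C.1 Proof of Theorem 1

If $d<n$, almost every zero-sum family $(g_i)$ is non-zero and spans $\mathbb R^d$. Theorem 2 gives part 1.

Now let $d\ge n$. For almost every family, the only linear relation among the $g_i$ is $\sum_ig_i=0$. Fix such a family. Then every $g_i$ is non-zero and $\dim\mathcal G^\perp=d-n+1\ge1$. Proposition 5 excludes exponents above $1/2$.

**Lemma 3** (Free Second-Order Terms)**.** *For $n\ge3$, the linear map that sends symmetric matrices $(H_1,\dots,H_n)$ to*
$$\big(P(H_ig_j-H_jg_i)\big)_{i<j},\qquad\big(PH_ig_i\big)_i$$
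*is onto $(\mathcal G^\perp)^{\binom n2+n}$.*

*Proof.* Any linear map from $\mathcal G$ to $\mathcal G^\perp$ is the off-diagonal block of a symmetric matrix. Hence $u_{ij}=PH_ig_j$ can be any array of vectors in $\mathcal G^\perp$ with zero row sums.

Let antisymmetric targets $b_{ij}$ and diagonal targets $e_i$ be given. Set $u_{ii}=e_i$, and set $u_{ij}=b_{ij}/2+s_{ij}$ for $i\ne j$, with $s$ symmetric. The row sums vanish when $\sum_{j\ne i}s_{ij}=c_i$, where $c_i=-e_i-\frac12\sum_{j\ne i}b_{ij}$. A solution is
$$s_{ij}=\frac{c_i+c_j}{n-2}-\frac{\sum_kc_k}{(n-1)(n-2)}.\qquad\square$$

A surjective linear map pulls null sets back to null sets. So for almost every $(H_i)$, the vectors in Lemma 3 are in general position: any $\dim\mathcal G^\perp$ or fewer of them are linearly independent. We assume this below, and Fubini's theorem then accounts for the choice of $(g_i)$.

Let $\mathcal W$ be the span of the $g_i$ and the brackets. The cone generated by $\mathcal D$ contains $\mathcal W$, because $\sum_ig_i=0$ and each bracket occurs with both signs.

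**Part 2.** If $d<\binom{n+1}2$, then $\dim\mathcal G^\perp\le\binom n2$. Hence $\mathcal W=\mathbb R^d$ and $\sigma>0$, so Theorem 3 applies.

In the other cases,
$$m=\dim\mathcal W^\perp=d-\binom{n+1}2+1\ge1.$$
Let $\bar e_i$ be the projection of $H_ig_i$ onto $\mathcal W^\perp$. By general position, any $\min\{m,n\}$ of the $\bar e_i$ are independent. A barrier is precisely a unit vector $p\in\mathcal W^\perp$ with $\langle p,\bar e_i\rangle<0$ for all $i$.

**Part 3.** The hypothesis is $m\ge n$. The $\bar e_i$ are then independent, so a barrier exists and Theorem 4 applies.

**Part 4.** Here $1\le m<n$. If $\sigma>0$, Theorem 3 applies. Otherwise, some unit vector $p$ has $\langle p,v\rangle\ge0$ for all $v\in\mathcal D$. Then $p\in\mathcal W^\perp$ and $\langle p,\bar e_i\rangle\le0$ for all $i$. At most $m-1$ of these inequalities are equalities, and the corresponding $\bar e_i$ are independent. A small perturbation of $p$ within $\mathcal W^\perp$ makes all of them strict, so Theorem 4 applies.

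Since $n>m$, a family of $n$ vectors in $\mathbb R^m$ can have the origin in the interior of its convex hull. It can also lie in an open half-space. Both properties are open, so by Lemma 3 each case occurs for a non-empty open set of $(H_i)$. Adding a multiple of the identity to every $H_i$, and then scaling them all down, preserves the case and enforces our standing assumptions. Hence both cases have positive measure. □

### C.2 Proof of Theorem 6

**Part 1.** Regard the $\binom nb$ batch losses as the samples of a new problem with the same $f$. For $b<n$, the indicator vectors of the batches span $\mathbb R^n$. Batch gradients are linear in these indicators, and batch brackets are bilinear in them. Together they therefore span $\mathcal W$, which equals $\mathbb R^d$ for almost every problem in this range. Theorem 3 applies to the new problem.

**Part 2.** Now $\dim\mathcal G^\perp\ge n(n-1)$. As in Lemma 3, the vectors $PH_ig_j$ with $i\le n$ and $j<n$ are free parameters, so they are independent for almost every problem. Hence there are a unit vector $p\in\mathcal G^\perp$ and $\kappa>0$ such that
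$$-\langle p,H_ig_j\rangle=\kappa\big(\mathbb 1[i=j]-1/n\big).$$
The case $j=n$ follows from the others because both sides have zero row sums.

Define $Q$ and $\phi$ as in Appendix B.1. The displayed matrix is positive semidefinite, so $Q\succeq0$. For the mean $g_B$ of the $g_i$ over any batch of size below $n$,
$$g_B^\top Qg_B=\kappa\big(1/|B|-1/n\big)>0.$$
Thus (8) and (9) hold for all these batch losses, with suitable constants.

Put
$$a_t=\frac{|\gamma_t|}{1-\beta},\qquad u_t=\frac{\gamma_t}{1-\beta}\nabla\ell_{B_t}(w_t),\qquad y_t=w_t+\frac{\beta^2}{1-\beta}v_t,$$
and define $A_t$ and $S$ from $a_t$ as before. From (6),
$$y_0=w_0,\qquad y_{t+1}=y_t-u_t,\qquad w_t-y_t=\sum_{s<t}\beta^{t-s+1}u_s.$$
Expanding the quadratic $\phi$ gives the identity
$$\phi(y_T)-\phi(w_0)=-\sum_{t<T}\langle\nabla\phi(w_t),u_t\rangle+\frac{1-\beta}2\sum_{t<T}u_t^\top Qu_t+\frac\beta2\sum_{s,t<T}\beta^{|t-s|}u_s^\top Qu_t.$$
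The last term is non-negative, since both $Q$ and the matrix $(\beta^{|t-s|})$ are positive semidefinite.

Suppose that $\|w_t\|\le\omega/(t+1)$ for all $t$, with $\omega$ small. Then (10) holds with $\phi(y_T)$ in place of $\phi(w_T)$ and $(1-\beta)c$ in place of $c$. Because
$$w_t=w_0-\sum_{s<t}(1-\beta^{t-s+1})u_s,$$
the bound (12) is unchanged. By (8),
$$\|Pw_t\|\le\|y_T\|+\sum_{s=t}^{T-1}a_s\|w_s\|+\omega\sum_{s<t}\beta^{t-s}a_s.$$
So (11) holds with $y_T$ in place of $w_T$ and an extra term $\omega S^2/(1-\beta)$. For sufficiently small $\omega$, depending on $\beta$, we obtain (13) with $y_T$ in place of $w_T$ and new constants.

The relation $(1+\beta)v_{t+1}=\beta v_t+w_{t+1}-w_t$ shows that $\|v_T\|=O(1/T)$, and hence $\|y_T\|=O(1/T)$. Letting $T\to\infty$ gives $\langle p,w_0\rangle\le C\|w_0\|^2$. Therefore (5) holds from $w_0=rp$ for all small $r$. As in Appendix B.1, no exponent is attainable. □

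### C.3 Random Perturbations

Suppose that each $\ell_i$ has a locally Lipschitz Hessian on $\mathbb R^d$, and add $\langle b_i,w\rangle+\frac12w^\top B_iw$ to it, with $B_i$ symmetric. If the perturbed problem has a stationary point $w_\star$ with data $(g_i,H_i)$, then
$$B_i=H_i-\nabla^2\ell_i(w_\star),\qquad b_i=g_i-\nabla\ell_i(w_\star)-B_iw_\star.$$
This map from $(w_\star,g,H)$ to $(b,B)$ is locally Lipschitz between spaces of equal dimension, so it sends null sets to null sets. The exceptional sets above are null and are unchanged by rescaling the losses. Hence, for almost every perturbation, Theorems 1 and 6 hold at every local minimiser with positive definite Hessian.
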